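# The price of cross-fitting in proximal dose-response testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting with a fixed number of folds is asymptotically free for estimation. In the proximal dose-response test of Ham, Wu and Cui (2026), however, $K$ equal folds divide the noncentrality by $\sqrt K$. We ask whether a better use of the same fits could avoid this loss. It cannot, even with access to the raw data and the entire fitted bridge functions, once the product bias is allowed to be of larger order than $n^{-1/2}$. We find the exact minimax power for a broad class of sample-splitting designs. It is determined by the connected components of the overlap graph of the held-out sets. A vanishing overlap restores oracle power without additional fits: if the bridge errors are $\delta_n$, the threshold for a common reserve is $n\delta_n^2$ observations. Without overlap, the pooled test has worst-case size tending to one, and a growing number of folds worsens the minimax rate of testing.

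## 1 Introduction

Doubly robust tests for a dose-response curve smooth estimated pseudo-outcomes and integrate the squared departure from a null model. Doss et al. (2024) develop this approach under no unmeasured confounding, building on Härdle and Mammen (1993). Ham, Wu and Cui (2026), henceforth HWC, extend it to proximal identification and give a cross-fitted theory that needs no entropy conditions.

HWC pool the folds when they estimate the curve. For testing, they square within each fold and then average. With $K$ equal folds, their Theorem 10 gives local power $\Phi(\lambda/\sqrt K-z_{1-\alpha})$, where $\lambda$ is the noncentrality with known bridges. The loss is substantial. At level $0.05$ with five folds, an alternative detected by the oracle with probability $0.95$ is detected with probability $0.43$. Is this a defect of the statistic, or a cost of cross-fitting itself?

The closest methodological work is that of Escanciano and Terschuur (2026). They observe that ordinary cross-fitting omits the between-fold pairs of a U-statistic, and recover all pairs using $K(2K-1)$ fits. They do not claim that further fits are necessary. Velez (2026), Fava (2026), He and Yan (2026) and Nachum et al. (2025) study how dependence between folds affects particular procedures. The structure-agnostic lower bounds of Balakrishnan et al. (2023) cover all procedures, but treat the nuisance fits as fixed and so do not capture this dependence. To our knowledge, no lower bound over all tests was available for a given splitting design.

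We make three contributions. First, we construct a *linked* test that attains oracle power with only $K$ fits when their held-out sets overlap slightly. Second, we prove a matching lower bound. It shows that the power formula of HWC is minimax for disjoint folds and identifies the order of the reserve needed to improve on it. Third, we show that many folds, including leave-one-out, worsen the separation rate over Hölder classes. The lower bounds use perfect proxies, so they also apply under no unmeasured confounding.

Section 2 defines the problem, Section 3 presents the test, and Section 4 gives the lower bounds. The appendices contain the proofs.

## 2 Model setup and the testing problem

### 2.1 Setup

We observe $n$ independent copies of $O=(Y,A,Z,W,X)$, with dose $A\in[0,1]$, proxies $Z,W$ for a latent $U$, and covariates $X$. The curve is $\theta(a)=\mathbb E Y(a)$. Define
$$\xi(O;q,h)=q(Z,A,X)\{Y-h(W,A,X)\}+m_h(A),\qquad m_h(a)=\mathbb E h(W,a,X).$$
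Under the identification conditions of HWC (their Assumptions A and B), with bridges $(q_0,h_0)$, their Theorem 11 gives
$$\mathbb E\{\xi(O;q,h)\mid A=a\}-\theta(a)=\mathbb E\{(q-q_0)(h_0-h)\mid A=a\}.\tag{1}$$

A *design* consists of deterministic held-out sets $H_1,\dots,H_K$ covering $\{1,\dots,n\}$. Learner $k$ maps $(O_i)_{i\notin H_k}$ to a pair $(\hat q_k,\hat h_k)$. Put $\xi_k=\xi(\cdot;\hat q_k,\hat h_k)$, and let $\Delta_k(a)$ be its bias (1), with the training data held fixed.

An *instance* $P$ is a law together with $K$ learners. A *test* $\psi\in[0,1]$ may use the whole sample and all the fitted functions. It does not know the learners and cannot rerun them.

**Assumption P.** For $B\ge2$, the class $\mathcal P_n(B,\delta,\gamma)$ consists of the instances satisfying the following conditions.

- **(P1)** The identification conditions hold, $f(a\mid U,X)\ge1/B$, and $f_A\le B$.
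- **(P2)** For a deterministic pair $(q_\infty,h_\infty)$, the variable $\xi_\infty=\xi(O;q_\infty,h_\infty)$ satisfies $\mathbb E(\xi_\infty\mid A)=\theta(A)$ and $\operatorname{Var}(\xi_\infty\mid A)\ge1/B$. The outcome, this pair and all fits are bounded by $B$.
- **(P3)** For every $k$ and every training sample,
$$\mathbb E\{(\hat q_k-q_\infty)^2+(\hat h_k-h_\infty)^2\mid A\}\le\delta^2,\qquad\|\Delta_k\|_2\le\gamma,$$
where $\|\cdot\|_2$ is the norm of $L_2[0,1]$.

The null hypothesis is $\theta=v^\top\beta$ for some $\beta$, where $v$ is a fixed vector of bounded functions, linearly independent in $L_2[0,1]$. This includes the constant, linear and quadratic nulls. Let $\beta_P$ be the population least-squares coefficient of $\theta(A)$ on $v(A)$. Put $g=\theta-v^\top\beta_P$ and $e=\xi_\infty-v(A)^\top\beta_P$.

Fix a compactly supported Lipschitz kernel $\Lambda$ with $\int\Lambda=1$, and a nonzero continuous weight $w\ge0$ supported in $(0,1)$. For a bandwidth $b$, define elements of $L_2(w\,da)$ by
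$$\phi(a)=b^{-1}\Lambda\{(a-\cdot)/b\},\qquad Sg=\mathbb E\{\phi(A)g(A)\}.$$
Unsubscripted norms and inner products refer to this space. With $J(a,a')=\langle\phi(a),\phi(a')\rangle$, the oracle variance and noncentrality are
$$V_P=2b\,\mathbb E\{J(A_1,A_2)^2e_1^2e_2^2\},\qquad\lambda_P=n\sqrt b\,\|Sg\|^2/\sqrt{V_P}.$$
Following Ermakov (2003), we measure separation by the smoothed norm and take the alternative to be $\lambda_P\ge\lambda$.

**Assumption R.** With $r_n=(n\sqrt b)^{-1/2}$, the sequences $b,\delta,\gamma$ satisfy
$$b\to0,\qquad n^{-1/2}\le\delta^2=o(b),\qquad\gamma\le\delta^2,\qquad\gamma=o(r_n).$$

These rates correspond to conditions (L2), (L4) and (L5) of HWC. Conditions (P2)–(P3) could be required only on training events of probability tending to one. For the upper bound, one then replaces each fit by $(q_\infty,h_\infty)$ off its event.

### 2.2 Sample-splitting designs

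Write $x_n\gg y_n$ when $x_n/y_n\to\infty$.

**Assumption S.** The number $K$ is fixed and $\liminf\min_k|H_k|/n>0$. The fits are partitioned into groups $\mathcal C_1,\dots,\mathcal C_M$. The sets $H^m=\bigcup_{k\in\mathcal C_m}H_k$ satisfy $|H^m|/n\to p_m$, and the following conditions hold.

- **(S1)** $|H^m\cap H^{m'}|=o(n\delta^2)$ for $m\ne m'$.
- **(S2)** Each group either (a) satisfies $|\bigcap_{k\in\mathcal C_m}H_k|\gg n\delta^2$, or (b) has a spanning tree with $|H_k\cap H_l|\gg n\delta^2(1+n\gamma^2)$ on every edge.

The groups are thus the connected components of an overlap graph. Both thresholds in (S2) are $o(n)$, so any overlap of order $n$ connects two fits. Define
$$\kappa=\sum_{m=1}^Mp_m^2.$$
Equal disjoint folds have $\kappa=1/K$, whereas every connected design has $\kappa=1$.

## 3 The linked test

The difficulty with pooling is that $\Delta_k$ depends on the other folds and may align with their noise. That noise has norm of order $(nb)^{-1/2}$. The resulting inner product can exceed the testing scale $r_n^2$ when $\gamma\gg n^{-1/2}$. We cannot estimate $\Delta_k$, but we can estimate $\Delta_k-\Delta_l$ on observations held out by both fits, and this suffices.

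Choose a spanning tree in each group, using the tree from (S2) in case (b). For each edge choose a link set $L_{kl}\subset H_k\cap H_l$ of size $o(n)$ that still satisfies the relevant size bound in (S2). In case (a), use one common subset of the intersection for all edges of the group. Partition the observations outside the links into sets $I_k\subset H_k$. Put $I=\bigcup_k I_k$, $\pi_k=|I_k|/n$ and $\pi^m=\sum_{k\in\mathcal C_m}\pi_k$, so that $\pi^m\to p_m$.

Let $\hat\xi_k$ be $\xi_k$ with $m_{\hat h_k}$ replaced by its empirical version over $H_k$. Regress the values $\hat\xi_k(O_i)$, $i\in I_k$, on $v(A_i)$, pooling over $k$. Call the coefficient $\hat\beta$ and the residuals $\hat e_i$, and set
$$\hat\mu_k=\frac1n\sum_{i\in I_k}\phi(A_i)\hat e_i.$$
Within each group, define $\hat d_k$ by the following equations, the first of which is imposed on every tree edge:
$$\hat d_k-\hat d_l=\frac1{|L_{kl}|}\sum_{i\in L_{kl}}\phi(A_i)(\hat\xi_k-\hat\xi_l)(O_i),\qquad\sum_{k\in\mathcal C_m}\pi_k\hat d_k=0.$$
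The statistic and its variance estimator are
$$T_n=n\sqrt b\sum_m\Big\{\Big\|\sum_{k\in\mathcal C_m}\hat\mu_k\Big\|^2+2\pi^m\sum_{k\in\mathcal C_m}\langle\hat d_k,\hat\mu_k\rangle\Big\}-\frac{\sqrt b}n\sum_{i\in I}J(A_i,A_i)\hat e_i^2,\tag{2}$$
$$\hat V=\frac{2b}{n^2}\sum_{i\ne j\in I}J(A_i,A_j)^2\hat e_i^2\hat e_j^2.$$
The linked test rejects when $T_n>z_{1-\alpha}(\kappa\hat V)^{1/2}$. The *pooled* test replaces the sum over $m$ in (2) by $\|\sum_k\hat\mu_k\|^2$, and replaces $\kappa$ by one.

**Theorem 1.** *Under Assumptions R and S, for every $B$,*
$$\sup_{P\in\mathcal P_n(B,\delta,\gamma)}\big|P(\text{linked test rejects})-\Phi(\sqrt\kappa\,\lambda_P-z_{1-\alpha})\big|\to0.$$
*If $\gamma=o(n^{-1/2})$, the same holds for the pooled test with $\kappa$ replaced by one.*

The proof is in Appendix B. For disjoint folds there are no links, and (2) is a centered fold average. Take $\Lambda$ to be the equivalent kernel of HWC. Along their local alternatives, the power in Theorem 1 is then that of their Theorem 10 with weight $wf_A^2$. For a connected design it is the oracle power.

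## 4 Lower bounds

### 4.1 A fixed number of fits

**Theorem 2.** *Suppose Assumptions R and S hold and $\gamma\gg n^{-1/2}$. Fix $B\ge2$, $\lambda>0$ and $\alpha\in(0,1)$. Let $\psi_n$ be any tests of asymptotic level $\alpha$, uniformly over the null instances in $\mathcal P_n(B,\delta,\gamma)$. Then*
$$\limsup_n\ \inf_{\substack{P\in\mathcal P_n(B,\,\delta,\,b^{1/4}n^{-1/2})\\\lambda_P\ge\lambda}}\mathbb E_P\psi_n\le\Phi\Big(\frac B{B-1}\sqrt\kappa\,\lambda-z_{1-\alpha}\Big).$$

The proof is in Appendices C and D. The alternatives here have product bias $o(n^{-1/2})$. The loss therefore comes from having to protect against a larger bias under the null, even when that bias is absent.

Call a sequence of tests *valid* if it has uniform asymptotic level $\alpha$ for every fixed $B$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *The minimax power is attained by the linked test and equals*
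$$\max_{\text{valid }\psi_n}\ \inf_{B\ge2}\ \liminf_n\inf_{\substack{P\in\mathcal P_n(B,\delta,\gamma)\\\lambda_P\ge\lambda}}\mathbb E_P\psi_n=\Phi(\sqrt\kappa\,\lambda-z_{1-\alpha}).$$
2. *Suppose each fit holds out one of $K$ equal disjoint folds and a common reserve $L$ of size $o(n)$. The minimax noncentrality is $\lambda/\sqrt K$ if $|L|=o(n\delta^2)$, and is $\lambda$ if $|L|\gg n\delta^2$.*
3. *If $\sqrt\kappa<1-1/B$, the worst-case size of the pooled test over $\mathcal P_n(B,\delta,\gamma)$ tends to one.*

For example, take $b=n^{-1/5}$, $\delta=n^{-0.23}$ and $\gamma=\delta^2$. A reserve of $n^{0.55}$ observations removes the entire loss, and one of $n^{0.53}$ removes none of it.

**Remark 1.** As in other structure-agnostic bounds, the least favorable learners are artificial and carry information about the law. The theorem describes what error bounds alone can guarantee. Algorithmic stability, or the ability to refit, changes the problem. The additional regularity in HWC does not exclude our null instances: their curve, dose density and conditional variance are constant. When $b\asymp n^{-1/5}$ and $\delta^2=b/\log n$, they also satisfy $\|\hat q_k-q_0\|_\infty=o(\sqrt b)$.

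### 4.2 Many folds

**Theorem 3.** *Let $H_1,\dots,H_K$ partition the sample, where $K\le n$ may depend on $n$. Suppose $\gamma\to0$ and $n\gamma^2\ge\log n$, and put*
$$K_*=\min\Big\{\frac{n^2}{\sum_k|H_k|^2},\ \frac{n\gamma^2}{\log n}\Big\}.$$
*Fix $s>1/4$ and $\alpha_0>0$. There is $c>0$ such that, for all large $n$ and every test $\psi$, some $P_0,P_1\in\mathcal P_n(2,\sqrt\gamma,\gamma)$ satisfy $\mathbb E_{P_1}\psi\le\mathbb E_{P_0}\psi+\alpha_0$. Here $\theta_{P_0}\equiv0$, while $\theta_{P_1}$ lies in the unit Hölder ball of order $s$ and*
$$\inf_{\beta\in\mathbb R}\|\theta_{P_1}-\beta\|_2\ge c\,(\sqrt{K_*}/n)^{2s/(4s+1)}.$$

The proof is in Appendix D. The classical rate $n^{-2s/(4s+1)}$ of Ingster (1993) is thus unattainable whenever $K_*\to\infty$. With $s=2$ and $\gamma=n^{-0.45}$, leave-one-out requires separation of order at least $n^{-0.423}$, although the bias is below the classical rate $n^{-4/9}$. We do not prove a matching upper bound for growing $K$.

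## Appendix A Auxiliary results

Constants $C$ do not depend on $n$ or the instance. Compact support and Young's inequality give
$$\begin{gathered}|J(a,a')|\le Cb^{-1}1\{|a-a'|\le Cb\},\qquad|\langle\phi(a),Sg\rangle|\le C\|g\|_\infty,\\\|Sg\|\le C\|g\|_2,\qquad\mathbb E\langle\phi(A),x\rangle^2\le C\|x\|^2.\end{gathered}\tag{3}$$
A change of variables gives
$$b\iint J^2\to c_\Lambda:=\int w^2\cdot\int\Big\{\int\Lambda(u)\Lambda(u+r)\,du\Big\}^2dr>0.$$
In particular, $V_P\asymp1$.

For an index set $L$, write $\mathbb G_Lf=\sum_{i\in L}\{\phi(A_i)f(O_i)-P(\phi f)\}$. Suppose $f$ and $x$ are determined by the data outside $L$, and $P(f^2\mid A)\le c^2$. Conditionally on those data, (3) gives
$$\mathbb E\|\mathbb G_Lf\|^2\le C|L|c^2/b,\qquad\mathbb E\langle\mathbb G_Lf,x\rangle^2\le C|L|c^2\|x\|^2.\tag{4}$$
If a fixed real or Hilbert-valued function $F$ is bounded by $c$ and centered in each argument, then
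$$\mathbb E\Big\|\sum_{i\in L,\,j\in H}F(O_i,O_j)\Big\|^2\le Cc^2|L||H|.\tag{5}$$
Indeed, off-diagonal terms with different unordered index pairs are orthogonal, and the diagonal sum has norm at most $c|L\cap H|$.

**Lemma 1.** *Let $\zeta_i$ be i.i.d. centered Hilbert-valued variables with covariance $\Omega$. Suppose $\|\zeta_i\|^2\le C/b$, $\|\Omega\|_{\rm op}\le C$ and $b\|\Omega\|_{\rm HS}^2\asymp1$, where $b\to0$ and $nb\to\infty$. For bounded deterministic weights with $\sum_{i<j\le n}c_{ij}^2\asymp n^2$,*
$$\frac{\sum_{i<j}c_{ij}\langle\zeta_i,\zeta_j\rangle}{\|\Omega\|_{\rm HS}(\sum_{i<j}c_{ij}^2)^{1/2}}\rightsquigarrow N(0,1).$$

*Proof.* By de Jong (1987, Proposition 3.2), a sum of degenerate pair terms $W_{ij}$ is asymptotically normal if the sums over distinct indices of $\mathbb EW_{ij}^4$, $\mathbb EW_{ij}^2W_{ik}^2$ and $\mathbb EW_{ij}W_{jk}W_{kl}W_{li}$ are of smaller order than its squared variance. Up to constants, these expectations are bounded here by $b^{-2}\|\Omega\|_{\rm HS}^2$, $\mathbb E\langle\Omega\zeta_1,\zeta_1\rangle^2$ and $\operatorname{tr}\Omega^4$. The sums are therefore $O(n^2b^{-3})$, $O(n^3b^{-2})$ and $O(n^4b^{-1})$. The squared variance has order $n^4b^{-2}$. ∎

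## Appendix B Proof of Theorem 1

Take any sequence of instances. Put $\mu=Sg$ and $\bar\gamma=\gamma+n^{-1/2}=o(r_n)$. Call a term *negligible* if it is $o_p(r_n^2+\|\mu\|^2)$.

### B.1 Remainder decomposition

Let $u_k(a)=|H_k|^{-1}\sum_{j\in H_k}\hat h_k(W_j,a,X_j)-m_{\hat h_k}(a)$, and define $u_k^\infty$ in the same way from $h_\infty$. By (P1), $dP_{WX}/dP_{WX\mid A=a}\le B^2$. Hence
$$P\{(\xi_k-\xi_\infty)^2\mid A\}\le C\delta^2,\qquad\|u_k-u_k^\infty\|_2=O_p(\delta n^{-1/2}).$$
Also, $\|u_k^\infty\|_2=O_p(n^{-1/2})$, and $\mathbb Eu_k(A_i)^2\le C/n$ for $i\in H_k$. Since $P(ve)=0$, the normal equations give $\hat\beta-\beta_P=O_p(\bar\gamma)$. For $i\in I_k$,
$$\hat e_i-e_i=(\xi_k-\xi_\infty)(O_i)+u_k(A_i)-v(A_i)^\top(\hat\beta-\beta_P),$$
so
$$n^{-1}\sum_{i\in I}(\hat e_i-e_i)^2=O_p(\delta^2).\tag{6}$$

For $L\subset H_k$, applying (5) conditionally on the training data gives
$$\Big\|\sum_{i\in L}\phi(A_i)u_k(A_i)-|L|Su_k\Big\|=O_p\big[\{|L|/(nb)\}^{1/2}\big].\tag{7}$$
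Define
$$\mathcal E_k=n^{-1}\mathbb G_{I_k}e,\qquad\Xi_k=S\Delta_k+Su_k^\infty-(Sv)^\top(\hat\beta-\beta_P),\qquad N_{kl}=|L_{kl}|^{-1}\mathbb G_{L_{kl}}(\xi_k-\xi_l).$$
Their norms are $O_p\{(nb)^{-1/2}\}$, $O_p(\bar\gamma)$ and $o_p\{(nb)^{-1/2}\}$, respectively.

We have $\delta+\bar\gamma=o(\sqrt b)$ and $|L_{kl}|b\gg\sqrt n\,b\to\infty$. Thus (4) and (7) give, in norm,
$$\hat\mu_k=\mathcal E_k+\pi_k(\mu+\Xi_k)+o_p(n^{-1/2}),\qquad\hat d_k=\Xi_k-\bar\Xi^m+N_k+o_p(n^{-1/2}).\tag{8}$$
Here $k\in\mathcal C_m$ and $\bar\Xi^m=\sum_{l\in\mathcal C_m}\pi_l\Xi_l/\pi^m$. The term $N_k$ is a linear combination of the group's link errors, with bounded deterministic coefficients.

### B.2 Remainder control

By Cauchy–Schwarz, every product involving a remainder in (8) is negligible. So are $\langle\Xi_k,\Xi_l\rangle$ and $\langle\Xi_k,\mu\rangle$. By (4) and (5),
$$\begin{aligned}\langle\mu,\mathcal E_l\rangle&=O_p(n^{-1/2}\|\mu\|),&\langle(Sv)^\top(\hat\beta-\beta_P),\mathcal E_l\rangle&=O_p(n^{-1/2}\bar\gamma),\\\langle S\Delta_k,\mathcal E_k\rangle&=O_p(n^{-1/2}\gamma),&\langle Su_k^\infty,\mathcal E_l\rangle&=O_p(n^{-1}).\end{aligned}\tag{9}$$
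In the last bound, the summands are bounded by (3). All four terms are negligible, and therefore so is $\langle\Xi_k,\mathcal E_k\rangle$.

Next consider a link error $N_{kl}$ and a fit $j$ in the same group. Conditioning outside $L_{kl}$ gives
$$\langle N_{kl},\mathcal E_j+\pi_j\mu\rangle=o_p(n^{-1/2})\|\mathcal E_j+\pi_j\mu\|,$$
which is negligible. In case (a) of (S2), the same argument applies to $S\Delta_j$ and the coordinates of $Sv$, while Cauchy–Schwarz handles $Su_j^\infty$. In case (b),
$$\|N_{kl}\|\|\Xi_j\|=O_p\{\delta\bar\gamma(|L_{kl}|b)^{-1/2}\}=o_p(r_n^2).$$
Hence $\langle N_{kl},\Xi_j\rangle$ is negligible in both cases.

Write $\mathcal E^m=\sum_{k\in\mathcal C_m}\mathcal E_k$. Up to negligible terms, the $m$th brace in (2) equals
$$\|\mathcal E^m\|^2+(\pi^m)^2\|\mu\|^2+2\pi^m\Big\{\langle\bar\Xi^m,\mathcal E^m\rangle+\sum_{k\in\mathcal C_m}\langle\Xi_k-\bar\Xi^m,\mathcal E_k\rangle\Big\}.$$
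The last brace is $\sum_{k\in\mathcal C_m}\langle\Xi_k,\mathcal E_k\rangle$, which is negligible. This cancellation is the purpose of the links.

### B.3 The leading term

Let $\zeta_i=\phi(A_i)e_i-\mu$. By (3), $\|\zeta_i\|^2=J(A_i,A_i)e_i^2+O(1)$. By (6), replacing $\hat e_i$ by $e_i$ in the last term of (2) costs $O_p(\delta/\sqrt b)=o_p(1)$. Therefore
$$T_n=\frac{\sqrt b}n\sum_m\ \sum_{i\ne j\in\bigcup_{k\in\mathcal C_m}I_k}\langle\zeta_i,\zeta_j\rangle+\kappa\lambda_P\sqrt{V_P}+o_p(1+\lambda_P).$$
The covariance of $\zeta_i$ is $\Omega=P(e^2\phi\otimes\phi)-\mu\otimes\mu$. Since $\|\mu\|\le C$, we have $2b\|\Omega\|_{\rm HS}^2/V_P\to1$. By Lemma 1, the first term divided by $(\kappa V_P)^{1/2}$ converges to $N(0,1)$.

With $e_i$ in place of $\hat e_i$, the estimator $\hat V$ has mean $V_P+o(1)$ and variance $O\{n^{-1}+(n^2b)^{-1}\}$. The variables $(b/n)\sum_{j\ne i}J(A_i,A_j)^2$ have bounded second moments, and $\max_i|\hat e_i|=O_p(1)$. Thus (6) and Cauchy–Schwarz give $\hat V-V_P=o_p(1)$. Passing to subsequences on which $\lambda_P$ converges in $[0,\infty]$ proves the first claim.

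If $\gamma=o(n^{-1/2})$, then $\langle S\Delta_k,\mathcal E_l\rangle$ is negligible for all $k,l$, by Cauchy–Schwarz. With (9), the same argument then applies to the pooled statistic. ∎

## Appendix C Reduction to a regression experiment

We construct learners that, under the null, can add any small drift computed from earlier groups. Everything else visible to the test is uninformative. The correlated perturbation of two nuisances follows the idea of Robins et al. (2009). Here its direction depends on the training data, and it must remain hidden when all fits are revealed.

Fix $\rho\in(0,1)$ with $1-\rho^2>1/B$, and let $\tau>0$ be small. Under a base law $P_*$, let $A$ be uniform and independent of $(\hat G,Y)\in\{\pm1\}^2$, which has probability function $\{1+\rho(1-2\tau)\hat GY\}/4$. Set
$$\eta=-\frac{(1-2\tau)\hat G}{1+\rho(1-2\tau)\hat GY}.$$
This variable is bounded and centered, and $\iota:=\mathbb E_*\eta^2\to(1-\rho^2)^{-1}$ as $\tau\to0$.

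Take any design and any grouping of its fits. Let $\mathcal I_m$ consist of the indices that belong to $H^m$ and to no other $H^{m'}$. Put $\mathcal I=\bigcup_m\mathcal I_m$, $\mathcal I_{<m}=\bigcup_{m'<m}\mathcal I_{m'}$ and $n_0=n-|\mathcal I|$. We use two further ingredients:

- functions $D_m(a)$, continuous in $a$ and depending measurably on $(A_i,\hat G_i,Y_i)_{i\in\mathcal I_{<m}}$, with $|D_m|\le\epsilon\tau$ for some $\epsilon\in(0,1/2]$;
- a finitely supported prior $\Pi$ on continuous functions $y$ with $\|y\|_\infty^2\le\tau$ and $\|y\|_2\le\bar y$.

Define the following densities relative to $P_*^{\mathcal I}$:
$$L_0=\prod_m\prod_{i\in\mathcal I_m}\{1+D_m(A_i)\eta_i\},\qquad L_1=\int\prod_{i\in\mathcal I}\{1+y(A_i)\eta_i\}\,d\Pi(y).$$

**Lemma 2.** *There are $C_0\ge1$ and $\tau_0>0$, depending only on $(\rho,B)$, with the following property. For $\tau\le\tau_0$, every test $\psi$ and every $\vartheta\ge0$, there are instances*
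$$P_0\in\mathcal P_n(B,C_0\sqrt\tau,C_0\epsilon\tau),\qquad P_1\in\mathcal P_n(B,C_0\sqrt\tau,C_0\sqrt\tau\,\bar y)$$
*such that*
$$\mathbb E_{P_1}\psi\le\vartheta\,\mathbb E_{P_0}\psi+\mathbb E_*(L_1-\vartheta L_0)_++(1+\vartheta)\Big\{C_0\sqrt{n_0(\tau\epsilon^2+\bar y^2)}+\frac1n\Big\}.\tag{10}$$
*Both have $f_A\equiv1$. Under $P_0$, $\theta\equiv0$. Under $P_1$, $\theta=\rho y/(1-y^2)$ for some $y$ in the support of $\Pi$, and $|\operatorname{Var}(\xi_\infty\mid A)-(1-\rho^2)|\le C_0\sqrt\tau$.*

*Proof.* We fix $n$ and let an auxiliary integer $N$ tend to infinity.

**The laws.** Let $X$ be uniform on $\{1,\dots,N\}$, let $U$ be an independent uniform sign, and set $Z=W=U$. Divide $[0,1]$ into $N$ equal cells with midpoints $a_j$. Let $\varsigma(a)$ be $1$ on the left half of each cell and $-1$ on the right half.

Draw independent hidden variables $\chi_x\sim\text{Bernoulli}(2\tau)$, uniform signs $G_{xj}$ and $\omega_{xj}$, and $R_{xjm}\sim\text{Unif}[-1,1]$. For $a$ in cell $j$, write $G=G(u,a,x)=G_{xj}u\varsigma(a)$. Let $Y\in\{\pm1\}$ have conditional mean $h_0$, where
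$$\begin{array}{lll}\text{null:}&f(a\mid u,x)=1+\epsilon\chi_x\omega_{xj}G,&h_0=\rho G;\\[2pt]\text{alternative:}&f(a\mid u,x)=1-y(a_j)G,&h_0=\rho\{G+y(a)\}/\{1-y(a)^2\}.\end{array}$$
Under the alternative, $y\sim\Pi$ is independent of the hidden variables. Generate the potential outcomes from one further independent uniform variable.

Integration over each cell shows that $f$ is a density. Averaging over $u$ gives $f_A=1$ and the stated curves. The identification conditions hold with $q_0=1/f$, and we take $(q_\infty,h_\infty)=(q_0,h_0)$.

**The learners.** These are the same under both hypotheses. Recursively in $m$, define
$$\tilde D_{mj}=\frac{(1-2\tau)D_m(a_j)}{2\tau\epsilon},\qquad G_{xj}^m=G_{xj}\big[1-2\chi_x1\{R_{xjm}\le\omega_{xj}\tilde D_{mj}\}\big].$$
For $i\in\mathcal I_m$ with $A_i$ in cell $j$, put $\hat G_i=G^m_{X_ij}U_i\varsigma(A_i)$. Every learner in group $m$ returns $\hat q=1$ and $\hat h(u,a,x)=\rho G^m_{xj}u\varsigma(a)$, except that it sets $\hat h=0$ whenever $x\in\{X_i:i\notin H^m\}$. For fixed hidden variables, this is a deterministic function of the data outside $H^m$.

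**Membership in the model.** Suppose $n/N\le\tau$ and $N^{-1}\sum_x\chi_x\le3\tau$. The latter event has probability tending to one. Call $x$ exceptional if $\chi_x=1$ or the fit is set to zero there. The fraction of exceptional values is at most $4\tau$.

Under the null, the fits are exact at all other values, and $|\hat q-q_0|\le2\epsilon\chi_x$. Under the alternative, $|\hat q-q_0|\le2|y(a_j)|$ everywhere, and $|\hat h-h_0|\le C|y(a)|$ at nonexceptional values. The conditional squared errors are therefore at most $C\tau$. By (1), the biases are at most $C\epsilon\tau$ and $C\sqrt\tau|y(a_j)|$, respectively. This gives (P3) for large $N$.

The conditional variance is $\mathbb E\{q_0^2(1-h_0^2)\mid A\}$. It is at least $1-\rho^2$ under the null, and within $C\sqrt\tau$ of that value under the alternative. The remaining bounds in (P1)–(P2) hold for small $\tau_0$.

**What the test sees.** Mix over the hidden variables and $y$. Under both hypotheses, the pairs $(X_i,A_i)$ are i.i.d. uniform and independent of these variables. We may condition on the $X_i$ being distinct, which fails with probability at most $n^2/N$.

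Let *row* $x$ consist of the hidden variables indexed by $x$, together with $(U_i,Y_i)$ if $X_i=x$. Given $y$ and all $(X_i,A_i)$, the rows are independent. Replace the $n_0$ rows containing an observation outside $\mathcal I$ by rows generated with $f=1$ and $h_0=\rho G$. The $\chi^2$ divergence per row, averaged over $A_i$, is $2\tau\epsilon^2$ under the null and at most $C\bar y^2$ under the alternative. By Pinsker's inequality, the replacement costs at most $C\{n_0(\tau\epsilon^2+\bar y^2)\}^{1/2}$ in total variation.

The sample and all the fits are a function, common to both hypotheses, of:

1. all pairs $(X_i,A_i)$;
2. the pairs $(\hat G_i,Y_i)$ for $i\in\mathcal I$;
3. the rows containing no observation from $\mathcal I$;
4. the signs $G^m_{X_ij}$ for $i\in\mathcal I_m$, all $m$ and all $j$.

Indeed, for $i\in\mathcal I_m$, the value $U_i$ is recovered from items 1, 2 and 4, and the outcome fits of all other groups vanish at $X_i$.

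Given item 1, item 3 is independent of items 2 and 4 and has the same law under both hypotheses. For item 4, negate one sign $G_{X_ij}$, and also negate $U_i$ if $A_i$ lies in cell $j$. This preserves the joint law, leaves items 1–3 unchanged, and negates exactly one sign in item 4. Those signs are therefore uniform and independent of items 1–3. Consequently, $\psi$ is equivalent to a randomized test based only on $(A_i,\hat G_i,Y_i)_{i\in\mathcal I}$.

**The law of these triples.** Take $i\in\mathcal I_m$, and condition on the earlier groups and on $A_i=a$ in cell $j$. Under the null, $G$ is uniform. Averaging over $\omega$ gives
$$\Pr(\hat G\ne G\mid G)=\tau\,\mathbb E_\omega\{(1+\epsilon\omega G)(1+\omega\tilde D_{mj})\}=\tau(1+\epsilon\tilde D_{mj}G).$$
Hence $\mathbb E(\hat G\mid G)=(1-2\tau)\{G-D_m(a_j)\}$. Since $Y$ and $\hat G$ are independent given $G$,
$$(\mathbb E\hat G,\ \mathbb EY,\ \mathbb E\hat GY)=\big(-(1-2\tau)D_m(a_j),\ 0,\ \rho(1-2\tau)\big).$$
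These moments determine the law, which has density $1+D_m(a_j)\eta$.

Under the alternative, given $y$, we have $\mathbb EG=-y(a_j)$ and $\mathbb E(\hat G\mid G)=(1-2\tau)G$. As $N\to\infty$, the three moments converge to the same expressions with $y(a)$ in place of $D_m(a_j)$. The joint densities thus converge to $L_0$ and $L_1$, and convergence holds in total variation by Scheffé's lemma.

Every randomized test $\psi'$ satisfies $\mathbb E_*\psi'(L_1-\vartheta L_0)\le\mathbb E_*(L_1-\vartheta L_0)_+$. For large $N$, this proves (10) for the mixtures conditioned on the membership event. Finally, choose an alternative instance whose rejection probability is at most its mixture average, and a null instance whose rejection probability is at least its mixture average. ∎

## Appendix D Proofs of the lower bounds

In both proofs, $D_m$ predicts the alternative curve from the earlier groups. The null then imitates the agreement between groups that a real signal would produce. This choice is suggested by the estimator–correlator formula of Kailath (1969).

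### D.1 Proof of Theorem 2

Take $\tau=\delta^2/C_0^2$ and $\epsilon\tau=s_n/\sqrt n$. Choose $s_n\to\infty$ so slowly that
$$C_0\epsilon\tau\le\gamma,\qquad\epsilon\le1/2,\qquad n_0\tau\epsilon^2=s_n^2n_0/(n\tau)\to0.$$
This is possible by (S1) and $\delta^2\ge\gamma\gg n^{-1/2}$.

**The prior.** Let $(\ell_j,\upsilon_j)$ be the eigenvalues and orthonormal eigenvectors of $\int_0^1\phi(a)\otimes\phi(a)\,da$. Retain finitely many, so that $b\sum_j\ell_j^2\to c_\Lambda$. Put $\varphi_j(a)=\langle\phi(a),\upsilon_j\rangle$ and $\varphi=(\varphi_j)_j$. Then $\int\varphi\varphi^\top=\operatorname{diag}(\ell_j)$ and $\ell_j\le C$. Bessel's inequality gives $|\varphi|^2\le C/b$ and, almost everywhere, $|\varphi'|^2\le C/b^3$.

For independent uniform signs $\sigma_j$ and a constant $c_1>0$, let
$$y=t\sum_j\sigma_j\varphi_j,\qquad t^2=c_1\sqrt b/n.$$
Then $\|y\|_2\le\bar y:=Cr_n$. Khintchine's and Bessel's inequalities give
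$$\mathbb E\|y\|_\infty^4\le\mathbb E\int(y^4+4|y|^3|y'|)\le C(nb)^{-2}=o(\tau^2),\qquad\mathbb E\Big|\int vy\Big|^2\le Ct^2=O(br_n^2).$$
Let $\Pi$ be this law conditioned on $\|y\|_\infty^2\le\tau$ and $|\int vy|\le b^{1/4}r_n$. The conditioning event has probability tending to one.

We have $n_0\bar y^2\to0$ and $\sqrt\tau\,\bar y=o(b^{1/4}n^{-1/2})$. Thus the last term of (10) vanishes, and both instances lie in the required model classes. Put
$$\nu=\frac{c_1^2c_\Lambda}{2(1-\rho^2)^2}.$$
Uniformly on the support of $\Pi$, we have $\|g-\rho y\|_2=o(r_n)$ and $\|g\|_\infty\to0$. Also, $\|Sy\|^2=t^2\sum_j\ell_j^2$. Hence $V_{P_1}\to2(1-\rho^2)^2c_\Lambda$ and
$$\lambda_{P_1}\to\rho^2\sqrt\nu.\tag{11}$$

Let $\zeta_i=\varphi(A_i)\eta_i$, and split
$$Q=t^2\sum_{i<j\in\mathcal I}\zeta_i^\top\zeta_j=Q_{\rm in}+Q_{\rm out}$$
into pairs within groups and pairs between groups. By Lemma 1 and the Cramér–Wold device, under $P_*$ these parts converge jointly to independent centered normal variables with variances $\kappa\nu$ and $(1-\kappa)\nu$.

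**The alternative likelihood.** We use a second-moment argument of the kind in Janson (1995). For independent draws $y,\tilde y$ from $\Pi$,
$$\mathbb E_*L_1^2=\mathbb E\Big(1+\iota\int y\tilde y\Big)^{|\mathcal I|}\le\{1+o(1)\}\prod_j\cosh(|\mathcal I|\iota t^2\ell_j)\le e^\nu+o(1).$$
Under the density $1+y\eta$, the mean of $\zeta_i$ is $\iota t(\sigma_j\ell_j)_j$. Its second-moment matrix lies between $(\iota\pm C\sqrt\tau)\operatorname{diag}(\ell_j)$. In the Hoeffding decomposition of $Q$, the constant therefore tends to $\nu$, and the linear part has variance $O(t^4n^3r_n^2)=O(\sqrt b)$. Lemma 1 applies to the degenerate part. Thus $Q\rightsquigarrow N(\nu,\nu)$ uniformly over $y$, and hence under $L_1$.

Let $F_R(x)=\min(e^{x-\nu/2},R)$. Expanding the square gives
$$\limsup_{R\to\infty}\ \limsup_n\mathbb E_*\{L_1-F_R(Q)\}^2\le e^\nu-2e^\nu+e^\nu=0.$$
Since $Q$ is tight,
$$L_1=e^{Q-\nu/2}+o_{P_*}(1).\tag{12}$$

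**The null likelihood.** Set $D_m^0(a)=t^2\sum_{j\in\mathcal I_{<m}}\varphi(a)^\top\zeta_j$, and let $D_m$ be its truncation at $\pm s_n/\sqrt n$. For $i\in\mathcal I_m$, abbreviate their values at $A_i$ by $D^0_{(i)}$ and $D_{(i)}$. Under $P_*$,
$$\mathbb E(D^0_{(i)})^4\le Ct^8(n^2b^{-2}+nb^{-3})\le Cn^{-2}.$$
It follows that
$$\sum_i\mathbb E\big[(D^0_{(i)})^21\{D_{(i)}\ne D^0_{(i)}\}\big]\le C/s_n^2,\qquad\sum_i\mathbb E|D_{(i)}|^3\le Cn^{-1/2}.$$
The terms $(D_{(i)}-D^0_{(i)})\eta_i$ are martingale differences when ordered by group. Expanding the logarithm therefore gives
$$\log L_0=Q_{\rm out}-\frac12\sum_i(D^0_{(i)})^2\eta_i^2+o_{P_*}(1).$$

The part of the last sum from group $m$ has conditional mean $|\mathcal I_m|\iota\int(D_m^0)^2$ given the earlier groups, and differs from it by $O_p(n^{-1/2})$. Moreover,
$$\int(D_m^0)^2=t^4\Big|\operatorname{diag}(\ell)^{1/2}\sum_{j\in\mathcal I_{<m}}\zeta_j\Big|^2.$$
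This has mean $t^4|\mathcal I_{<m}|\iota\sum_j\ell_j^2$ and variance at most $Ct^8(nb^{-2}+n^2b^{-1})=o(n^{-2})$. Since $\sum_m|\mathcal I_m||\mathcal I_{<m}|/n^2\to(1-\kappa)/2$, we obtain
$$\log L_0=Q_{\rm out}-(1-\kappa)\nu/2+o_{P_*}(1).\tag{13}$$

**Conclusion.** By (12) and (13), $(L_0,L_1)$ converges in law to $(\bar L,\bar Le^{\bar Q-\kappa\nu/2})$. Here $\mathbb E\bar L=1$, and $\bar Q\sim N(0,\kappa\nu)$ is independent of $\bar L$. Apply Fatou's lemma to the identity $\mathbb E_*(L_1-\vartheta L_0)_+=1-\mathbb E_*\min(L_1,\vartheta L_0)$. Then (10) gives
$$\limsup_n\mathbb E_{P_1}\psi_n\le\vartheta\alpha+\mathbb E(e^{\bar Q-\kappa\nu/2}-\vartheta)_+.$$
At $\vartheta=\exp(z_{1-\alpha}\sqrt{\kappa\nu}-\kappa\nu/2)$, the right side equals $\Phi(\sqrt{\kappa\nu}-z_{1-\alpha})$. By (11), the alternatives satisfy $\lambda_{P_1}\ge\lambda$ eventually whenever $\rho^2\sqrt\nu>\lambda$. Let $\rho^2\sqrt\nu\downarrow\lambda$, and then let $\rho^2\uparrow1-1/B$. ∎

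### D.2 Proof of Corollary 1

Part 1 follows from Theorems 1 and 2 by letting $B\to\infty$. For part 2, take singleton groups in the first case and one group in the second.

For part 3, suppose the size is at most $\alpha'<1$ along a subsequence. Theorem 1, with $\gamma$ replaced by $b^{1/4}n^{-1/2}$, gives the pooled test oracle power on the alternatives of Theorem 2. Therefore
$$\lambda-z_{1-\alpha}\le\frac B{B-1}\sqrt\kappa\,\lambda-z_{1-\alpha'}\qquad\text{for all }\lambda>0.$$
This fails for large $\lambda$. ∎

### D.3 Proof of Theorem 3

Apply Lemma 2 with singleton groups, $B=2$, $\rho=\epsilon=1/2$, $\tau=\gamma/C_0^2$, $\bar y=\sqrt\tau$ and $\vartheta=1$. Here $n_0=0$. Let $\varphi$ be a nonzero smooth function supported in $(0,1)$, bounded by one and antisymmetric about $1/2$. For a small constant $c_2$, set
$$d=\lceil(n^2/K_*)^{1/(4s+1)}\rceil,\qquad t=c_2d^{-s},\qquad\varphi_j(a)=\varphi(da-j+1),\qquad y=t\sum_{j=1}^d\sigma_j\varphi_j,$$
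with independent uniform signs $\sigma_j$. For large $n$,
$$d\log n\le n,\qquad n^2t^4/d\le c_2^4K_*.\tag{14}$$
In particular, $t^2\le c_2^2\gamma\le\tau$. The curve $\rho y/(1-y^2)$ is a sum of disjoint smooth bumps. It has integral zero, Hölder norm at most $Cc_2\le1$, and $L_2$ norm at least $\rho t\|\varphi\|_2$. It thus has the required smoothness and separation.

Under $L_1$, the signs remain independent given the folds before $m$. Their posterior means are
$$\bar\sigma_{mj}=\tanh\Big\{\frac12\sum_{i\in\mathcal I_{<m}}\log\frac{1+t\varphi_j(A_i)\eta_i}{1-t\varphi_j(A_i)\eta_i}\Big\}.$$
Let $D_m^0=t\sum_j\bar\sigma_{mj}\varphi_j$, and let $D_m$ be its truncation at $\pm\tau/2$.

Given the signs, the logarithms are independent and bounded by $Ct$. Their means and second moments are $O(t^2/d)$. Bernstein's inequality and a union bound show that, with probability at least $1-2/n$, every displayed sum has absolute value at most
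$$C\{nt^2/d+t\sqrt{n\log n/d}+t\log n\}.$$
Use (14), $|\tanh x|\le\min(1,|x|)$ and $\min(1,x)\le\sqrt x$. On this event,
$$\max_m\|D_m^0\|_\infty\le Ct^2\sqrt{n\log n/d}\le Cc_2^2\gamma\le\tau/2,$$
so no truncation occurs.

Let $L_0^0$ be the density built from $D_m^0$. Given the earlier folds, the $\chi^2$ divergence between the laws of fold $m$ under $L_1$ and $L_0^0$ satisfies
$$1+\chi_m^2=\mathbb E\Big\{1+\sum_jc_{mj}(\sigma_j-\bar\sigma_{mj})(\tilde\sigma_j-\bar\sigma_{mj})\Big\}^{|H_m|},\qquad c_{mj}=\int\frac{t^2\varphi_j^2\eta^2}{1+D_m^0\eta}\,dP_*\le\frac{Ct^2}d.$$
Here $\sigma$ and $\tilde\sigma$ are independent posterior draws. The summands are independent and centered, so Hoeffding's lemma gives $\log(1+\chi_m^2)\le C|H_m|^2t^4/d$. The chain rule for relative entropy and (14) yield
$$\mathrm{KL}(L_1\,\|\,L_0^0)\le C\sum_m|H_m|^2t^4/d\le Cc_2^4.$$
The densities $L_0$ and $L_0^0$ agree wherever no truncation occurs. Pinsker's inequality therefore gives $\mathbb E_*(L_1-L_0)_+\le Cc_2^2+2/n$. Taking $c_2$ small and applying (10) completes the proof. ∎
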